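# The Tradeoff Between Hierarchy and Interpretability in k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is β-interpretable if, in every cluster, at least a β fraction of the nodes share one of $m$ feature values. Saisubramanian, Galhotra and Zilberstein introduced this notion for k-center and proposed extending it to hierarchical clustering. We show how far such an extension can go.

For every fixed $\beta<1$ and every constant approximation factor, there are instances on the real line on which any hierarchy that competes with the best β-interpretable $k$-clusterings, using $ck$ clusters, has interpretability $O(c/\sqrt m)$. For $c\ge7$ and a sufficiently large constant factor, we match this bound in every metric, up to factors polylogarithmic in the number of nodes $n$.

We then allow an arbitrarily large approximation factor. Retaining a fixed interpretability $\sigma\le\beta$ still requires $c=\Omega(m^{1/T})$, where $T=\lfloor(1-\sigma)/(1-\beta)\rfloor+1$. A hierarchy with approximation factor $O(m)$ matches this bound, with an extra $O(\log n)$ factor in $c$ when $(1-\sigma)/(1-\beta)$ is an integer. The lower bounds use no complexity assumptions.

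## 1 Introduction

A decision maker who relies on clustering seldom knows the right number of clusters in advance. Hierarchical clustering addresses this by providing nested views of the data. For the k-center objective, nesting is cheap: a single hierarchy is within a constant factor of optimal for every $k$ [2, 3, 4].

The clusters must also be understandable. Saisubramanian, Galhotra and Zilberstein [9] formalize this by requiring that a β fraction of each cluster agree on a feature of interest. They give algorithms for a single $k$, including a 2-approximation for $\beta=1$, and name guarantees for hierarchical clustering as future work.

For example, suppose that farms are clustered by location and described by their main crop. A fine clustering can describe each village by its dominant crop and treat the other farms as exceptions. A good coarse clustering may need those exceptions, because a crop that is minor in every village can be the most common one in the region. A hierarchy that has merged the villages can no longer extract them. It can keep some exceptions apart, but only by spending more clusters.

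We quantify this conflict. With $m$ feature values, every clustering has interpretability at least $1/m$, and for $\beta=1$ a hierarchy need not lose any interpretability. We show that already for $\beta=0.99$, a constant-factor hierarchy can be forced down to $O(1/\sqrt m)$.

Our contributions are:

1. a formulation of hierarchical β-interpretable clustering that allows extra clusters (Section 2);
2. two lower bounds on the real line, one for constant approximation factors and one for arbitrary factors (Section 3); and
3. two constructions for general metrics (Section 4). The first matches the first bound up to polylogarithmic factors in $n$, using approximation factor 1080 and a budget of at least $7k$ clusters. The second matches the exponent of the second bound, using approximation factor $O(m)$.

## 2 Problem Formulation

Let $V$ be a set of $n\ge2$ nodes with a metric $d$. Each node has one *value* from a set $F$ of $m\ge2$ feature values of interest. Some values may be unused. A clustering is a partition of $V$, and its k-center objective is
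$$o(\mathcal C)=\max_{C\in\mathcal C}\ \min_{s\in V}\ \max_{v\in C}d(v,s).$$
As in the strong-interpretability algorithm of [9], a node need not be assigned to its nearest center. Our theorems use only that the largest cluster diameter lies between $o(\mathcal C)$ and $2\,o(\mathcal C)$.

**Quantifying Interpretability:** The *score* of a cluster is the largest fraction of its nodes that share a value. The score of a clustering is the least score of its clusters.

**Definition 1** ([9]). A clustering is *β-interpretable* if its score is at least β.

**Problem Statement:** Fix $\beta>0$. Call $k$ *feasible* if some β-interpretable clustering has at most $k$ clusters, and let $OPT_k$ be the least objective of such a clustering. A *hierarchy* is a family of clusterings such that, of any two, one refines the other.

**Definition 2.** For $\alpha,c\ge1$, an *$(\alpha,c,\sigma)$-hierarchy* contains, for every feasible $k$, a clustering with at most $ck$ clusters, objective at most $\alpha\cdot OPT_k$, and score at least σ.

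The usual setting is $c=1$. Allowing larger $c$ makes the lower bounds stronger.

### 2.1 Baseline guarantees

Dasgupta and Long [4] show that every finite metric has a hierarchy whose $k$-clustering has radius at most 8 times the unconstrained optimum, for every $k$. This is an $(8,1,1/m)$-hierarchy.

For $\beta=1$, add a very large constant to all distances between nodes with different values. For feasible $k$, the new unconstrained optimum is at most $2\,OPT_k$. The same theorem then gives a $(16,1,1)$-hierarchy. From now on, $0<\beta<1$.

## 3 Lower Bounds

In both proofs, we label each cluster of a coarse clustering by its most frequent value. A node is *matched* if its value equals the label of its cluster. We bound the number of matched nodes using the finer clusterings in the hierarchy.

### 3.1 Constant approximation factor

**Theorem 3.** *Let $g=\lceil1/(1-\beta)\rceil$ and $L=\lceil3\alpha\rceil$. For every $m\ge2$ there is an instance on the real line, with $n\le g^{2L+2}m^{3/2}$, on which every $(\alpha,c,\sigma)$-hierarchy satisfies*
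$$\sigma\le 9(L+2)\,g^{2L}\cdot\frac{c}{\sqrt m}.$$

For fixed β, this is $O(c/\sqrt m)$ when α is constant, and $c\,m^{-1/2+o(1)}$ when $\alpha=o(\log m)$.

*Proof.* Let $q=\lfloor\sqrt{m/2}\rfloor\ge\sqrt m/3$. We use $q^2$ *visible* values and $q$ *hidden* values. Put $w_i=g^{2i}$ and $\eta=1/(10\alpha q^2)$.

**The instance.** For $i=0,\dots,L$, *site* $i$ consists of $q^2$ *blocks*, indexed by $b=0,\dots,q^2-1$. Block $b$ lies in the interval of length η that starts at $i+b/(2q^2)$. It contains

- $(g-1)qw_i$ nodes with the $b$-th visible value, and
- $w_i$ nodes with each hidden value.

Thus site $i$ has $gq^3w_i$ nodes and lies in $[i,i+\frac12]$. One *final block* in $[L+1,L+1+\eta]$ has $q^3w_{L+1}$ nodes, all with the same value. The total is at most $2g^{2L+2}q^3\le g^{2L+2}m^{3/2}$.

**A fine clustering.** Each block has score at least $1-1/g\ge\beta$. Hence $OPT_{k_1}\le\eta$ for $k_1=(L+2)q^2$.

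**A coarse clustering.** For each site $i$ and each hidden value, make a cluster from the $q^2w_i$ nodes of the site with that value. Divide the visible nodes of each site $i<L$ equally among the $q$ clusters of site $i+1$. Add the visible nodes of site $L$ to the final block.

In each cluster, the ratio of added nodes to original nodes is at most $(g-1)/g^2<1/g$, so the score is at least β. Hence $OPT_{k_2}\le3/2$ for $k_2=(L+2)q$.

**Any hierarchy.** Let $\mathcal H_1,\mathcal H_2$ be its clusterings for $k_1,k_2$. Distinct blocks are more than $2\alpha\eta$ apart. So $\mathcal H_1$ has at most $ck_1$ clusters, each inside one block. If $\mathcal H_2$ refines $\mathcal H_1$, then it also has these two properties, and we replace $\mathcal H_1$ by it. We may therefore assume that $\mathcal H_1$ refines $\mathcal H_2$.

Consider the clusters of $\mathcal H_2$ that meet site 0. Together they contain at least $\sigma gq^3$ matched nodes. They have diameter at most $3\alpha$, so they avoid the final block.

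A visible value occurs at most $gq\sum_{i\le L}w_i\le2gqw_L$ times outside the final block. The clusters under consideration thus contain at most $ck_2\cdot2gqw_L$ matched visible nodes.

Each cluster of $\mathcal H_1$ inside them lies in one block and receives one label. It therefore contains at most $w_L$ matched hidden nodes. Altogether,
$$\sigma gq^3\le 2ck_2\,gqw_L+ck_1w_L\le3c(L+2)\,gq^2w_L.$$
Dividing by $gq^3$ proves the theorem. ∎

### 3.2 Arbitrary approximation factor

In the previous instance, a hierarchy with a large enough radius could use the final block to absorb everything. The next bound holds however much clustering value is sacrificed. For $0<\sigma\le\beta$, define
$$\delta=1-\beta,\qquad \rho=\frac{1-\sigma}{1-\beta},\qquad T=\lfloor\rho\rfloor+1\ge2.$$

**Theorem 4.** *Fix $0<\sigma\le\beta<1$. For every $\alpha\ge1$ and $m\ge2$ there is an instance on the real line on which every $(\alpha,c,\sigma)$-hierarchy has $c=\Omega(m^{1/T})$. The implied constant depends only on β and σ. The number of nodes is polynomial in $m$ and independent of α.*

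*Proof.* Since $T\delta>1-\sigma$, there is a rational $\lambda=a/b$ with
$$(1-\sigma)/T<\lambda\le\min\{\delta,1/T\}.$$
Put $N=b(b-a)$, $\Gamma=4\alpha m$ and $q=\lfloor(m/2)^{1/T}\rfloor$. We may assume $q\ge2$, since otherwise $c\ge1$ gives the claim.

**The instance.** There is one *neutral* value. For each $t\in[T]$ there are $q^t$ values of *type* $t$, written $(t,1),\dots,(t,q^t)$. This makes $1+\sum_tq^t\le2q^T\le m$ values.

For each address $z\in[q]\times[q^2]\times\dots\times[q^T]$, place $N$ nodes in the unit interval starting at $\sum_tz_t\Gamma^t$. For each $t$, exactly $\lambda N$ of them have value $(t,z_t)$. The other $(1-T\lambda)N$ are neutral. Thus $n=Nq^{T(T+1)/2}$.

A *$t$-region* consists of all nodes with given address coordinates $z_{t+1},\dots,z_T$. Let $M_t$ be the number of $t$-regions. Each has diameter at most $m\Gamma^t$. Distinct $t$-regions are at least $(\Gamma-m)\Gamma^t>2\alpha m\Gamma^t$ apart.

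**A clustering for each $t$.** Inside a $t$-region, the nodes not of type $t$ take at most
$$1+\sum_{s<t}q^s+(T-t)\le Tq^{t-1}$$
values. Make one cluster for each of these values, and distribute the region's type-$t$ nodes in proportion to the cluster sizes. A cluster of size $x$ receives $xa/(b-a)$ nodes, which is an integer by the choice of $N$. Every score is then at least $1-\lambda\ge\beta$. Hence $OPT_{k_t}\le m\Gamma^t$ for $k_t=Tq^{t-1}M_t$.

**Any hierarchy.** It contains a clustering $\mathcal H_t$ with at most $ck_t$ clusters, each inside a $t$-region. Since $k_T\le k_t$, we may assume as before that every $\mathcal H_t$ refines $\mathcal H_T$. Label the clusters of $\mathcal H_T$.

A $t$-region has exactly $\lambda n/(M_tq^t)$ nodes with each value of type $t$. Each cluster of $\mathcal H_t$ receives one label. So the number of matched nodes of type $t$ is at most
$$ck_t\cdot\frac{\lambda n}{M_tq^t}=\frac{cT\lambda n}{q}\le\frac{cn}{q}.$$
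Summing over types and adding all neutral nodes gives $\sigma\le1-T\lambda+cT/q$. Therefore $c\ge(\sigma-1+T\lambda)\,q/T$, and the coefficient of $q$ is a positive constant. ∎

**Remark 5.** Neither bound relies on $k<m$. Taking $m$ distant copies of an instance multiplies all cluster budgets, and both sides of the node count, by $m$.

Theorem 4 also holds for k-median and k-means. With $\Gamma=4\alpha mn$, a single cluster that meets two $t$-regions costs more than α times the whole clustering constructed for $t$. The rest of the proof is unchanged.

## 4 Solution Approach

We now construct hierarchies that match these bounds. Both constructions start from a short sequence of β-interpretable clusterings, which need not be nested. They take polynomial time once this sequence is given. We do not address the complexity of finding the sequence.

**Lemma 6.** *There are $S\le1+\log_2n$ β-interpretable clusterings $\mathcal R_1,\dots,\mathcal R_S$, where $\mathcal R_t$ has $k_t$ clusters of diameter at most $r_t$, such that:*

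1. *$r_{t+1}\ge20r_t$ and $k_{t+1}\le k_t/2$ for all $t<S$;*
2. *every feasible $k$ has a level $t$ with $k_t<2k$ and $r_t\le40\,OPT_k$.*

The proof is in the Appendix. We call the clusters of $\mathcal R_t$ *reference clusters*. The *core* of a reference cluster is the set of its nodes with the most frequent value, with ties broken arbitrarily.

Each construction uses auxiliary partitions $\mathcal U_0,\mathcal U_1,\dots,\mathcal U_S$ of $V$ into *cells*. Here $\mathcal U_0$ consists of singletons, and each partition refines the next.

### 4.1 Constant approximation factor

**Theorem 7.** *For every $c\ge7$, every instance has a $(1080,c,\sigma)$-hierarchy with*
$$\sigma=\Omega\!\left(\frac{\beta\,\min\{1,c/\sqrt m\}}{\log^5n}\right).$$

The instances of Theorem 3 have $\log n=O(\log m)$ for fixed α and β. So for fixed $\alpha\ge1080$ and $7\le c\le\sqrt m$, the best possible guarantee is $c/\sqrt m$, up to polylogarithmic factors in $n$.

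The idea is to reserve, for each level, some nodes that will supply its score. Reserved nodes stay in single-valued clusters until their level is reached. The difficulty is to do this with few clusters.

An *$s$-class* is the set of all nodes with a given value in a given cell of $\mathcal U_s$. The first lemma assigns to each node a nearby *host*, in such a way that the hosts occupy few classes.

**Lemma 8.** *There are nested partitions $\mathcal U_t$ and maps $h_t:V\to V$ such that, for $1\le t\le S$:*

1. *$\mathcal U_t$ has at most $k_t$ cells, each of diameter at most $22r_t$;*
2. *$d(x,h_t(x))\le r_t$ for all $x$, and every node has at most $3S/\beta$ preimages under $h_t$;*
3. *for $1\le s\le t$, the set $h_t(V)$ meets at most $2\sqrt{mS}\,k_s$ of the $s$-classes.*

The proof is in the Appendix. The second lemma reduces the number of classes at all levels simultaneously.

**Lemma 9.** *Let $Q>0$. Let $X\ne\emptyset$ have at most $S$ nested partitions, the $s$-th with $n_s$ parts. Some $X'\subseteq X$ with $|X'|\ge|X|/(SQ+1)$ meets at most $1+n_s/Q$ parts of the $s$-th partition, for every $s$.*

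*Proof.* Order $X$ so that every part of every partition is an interval. Give the gap between two consecutive elements the weight $\sum_s1/n_s$, summed over the partitions that separate them. The total weight is at most $S$.

Sweep from left to right. Cut at a gap whenever including it would raise the weight of the current interval above $1/Q$. Each cut gap, together with the interval before it, has weight more than $1/Q$. So there are at most $SQ+1$ intervals.

Let $X'$ be the largest interval. Its internal weight is at most $1/Q$, so it contains at most $n_s/Q$ boundaries of the $s$-th partition. ∎

*Proof of Theorem 7.* Set
$$Q=\frac{28(S+1)\sqrt{mS}}{c},\qquad B=\frac{2\sqrt{mS}}{Q}=\frac{c}{14(S+1)},\qquad \Lambda=\frac{3S}{\beta}(SQ+1).$$
The construction uses two subroutines.

**`reserve`.** For each $t\ge1$ and each cell $u\in\mathcal U_t$ that meets $h_t(V)$, apply Lemma 9 to $h_t(V)\cap u$, partitioned into $s$-classes for $1\le s\le t$. Call the result $X_u$. Split $X_u$ by value, and call the pieces *anchors of level $t$*. By Lemma 8, for $1\le s\le t$,
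$$\#\{(W,v): W\text{ an anchor of level }t,\ v\in\mathcal U_s,\ W\cap v\ne\emptyset\}\le k_t+Bk_s.\tag{1}$$
In particular, there are at most $(1+B)k_t$ anchors of level $t$.

Anchors of one level are disjoint, so each node lies in at most $S$ anchors. The union of any family of anchors thus has size at least $\sum_W|W|/S$. By Hall's theorem, we can choose pairwise disjoint sets $W^*\subseteq W$ with $|W^*|=\lfloor|W|/S\rfloor$, one for each anchor $W$.

We build clusterings $\mathcal H_0,\dots,\mathcal H_S$. For each anchor $W$ of level greater than $t$, the nonempty sets $W^*\cap v$ with $v\in\mathcal U_t$ will be clusters of $\mathcal H_t$. These are its *reserved* clusters, and its other clusters are *free*.

**`assign`$(t)$.** Each node $x$ divides one unit among the level-$t$ anchors in the cell $u\in\mathcal U_t$ containing $h_t(x)$, in proportion to their sizes. Since $|h_t^{-1}(u)|\le\Lambda|X_u|$, an anchor $W$ receives at most $\Lambda|W|$ units.

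Averaging over the nodes of each free cluster $C$ of $\mathcal H_{t-1}$ gives a solution of
$$z\ge0,\qquad\sum_Wz_{CW}=1\ \text{ for all }C,\qquad\sum_C|C|\,z_{CW}\le\Lambda|W|\ \text{ for all }W.$$
Here there is a variable $z_{CW}$ only if $C$ has a node within $r_t$ of the cell of $\mathcal U_t$ containing $W$.

Following [6], take a vertex of this polytope. Its number of positive coordinates is at most the number of free clusters plus the number of level-$t$ anchors. Hence at most $(1+B)k_t$ free clusters have two or more positive coordinates. Leave these unassigned. Assign every other free cluster $C$ to the anchor with $z_{CW}=1$.

> **Algorithm 1.**
> 1. Run `reserve`, and let $\mathcal H_0$ consist of singletons.
> 2. For $t=1,\dots,S$, obtain $\mathcal H_t$ from $\mathcal H_{t-1}$ as follows.
>    - Run `assign`$(t)$.
>    - For each anchor $W$ of level $t$, merge $W^*$ and the clusters assigned to $W$ into one cluster, unless their union is empty.
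>    - For each anchor of a higher level, merge its reserved clusters within each cell of $\mathcal U_t$.

Each step merges whole clusters, so the output is a hierarchy.

*Score.* Singletons and reserved clusters have score 1, and unassigned clusters do not change. The cluster formed for $W$ has at most $(\Lambda+1)|W|$ nodes. At least $\max\{1,\lfloor|W|/S\rfloor\}\ge|W|/(2S)$ of them share a value. Thus every score is at least
$$\frac1{2S(\Lambda+1)}=\Omega\!\left(\frac{\beta\min\{1,c/\sqrt m\}}{S^{9/2}}\right).$$

*Diameter.* Let $D_t$ be the largest diameter in $\mathcal H_t$. Then $D_0=0$ and $D_t\le22r_t+2(r_t+D_{t-1})$. Since the scales grow by a factor of at least 20, induction gives $D_t\le27r_t$.

*Number of clusters.* There are at most $2(1+B)k_t$ free clusters in $\mathcal H_t$. By (1), the number of reserved clusters is at most
$$\sum_{t'>t}(k_{t'}+Bk_t)\le k_t+(S-1)Bk_t.$$
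So $|\mathcal H_t|\le(3+c/14)k_t$.

For a feasible $k$, take the level $t$ given by Lemma 6. Then $|\mathcal H_t|\le(6+c/7)k\le ck$ and $o(\mathcal H_t)\le1080\,OPT_k$. ∎

### 4.2 Constant interpretability

**Theorem 10.** *Fix $0<\sigma\le\beta<1$, and let ρ and $T$ be as in Section 3.2. Every instance has a $(360m,c,\sigma)$-hierarchy, where $c=O(m^{1/T})$ if ρ is not an integer and $c=O(m^{1/T}\log n)$ if it is.*

Together with Theorem 4, this determines the exponent of $m$ for all such σ and β when $\alpha\ge360m$. For $\beta=0.9$, the exponent is $1/2$ for $\sigma\in(0.8,0.9]$, then $1/3$ for $\sigma\in(0.7,0.8]$, and so on.

The larger radius allows us to use cells that are themselves dominated by few values.

**Lemma 11.** *There are nested partitions $\mathcal U_t$, with cells of diameter at most $9mr_t$, and sets $\mathrm{Top}(u)\subseteq F$ such that, for $1\le t\le S$:*

1. *at least a β fraction of each cell $u\in\mathcal U_t$ has a value in $\mathrm{Top}(u)$;*
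2. *$\sum_{u\in\mathcal U_t}|\mathrm{Top}(u)|\le k_t$.*

The proof is in the Appendix. View the cells of levels $1,\dots,S$ as a forest, treating cells of different levels as distinct. Suppose that each cell $u$ is given a *list* $F_u\subseteq F$. A node $x\in u$ *survives to $u$* if its value is on the list of every cell at or below $u$ that contains $x$.

**Lemma 12.** *Suppose that at least $\sigma|u|$ nodes survive to each cell $u$. Then there are nested clusterings $\mathcal H_t$ of score at least σ such that $\mathcal H_t$ divides each $u\in\mathcal U_t$ into at most $2|F_u|$ clusters.*

*Proof.* We give each cluster a label and maintain two invariants. First, at least a σ fraction of each cluster has its label as value. Second, each surviving node lies in a cluster labeled with its own value. Singletons labeled with their values satisfy both.

To process $u$, take the previous level's clusters inside $u$ and merge those with equal labels. Call a cluster *listed* if its label is in $F_u$, and let $\ell\le|F_u|$ be the number of listed clusters. Fix the *capacity* of a listed cluster to be $1/\sigma$ times its current number of nodes that agree with its label. Each listed cluster is within its capacity. By the second invariant, the capacities sum to at least $|u|$.

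Keep the $\ell$ largest unlisted clusters, or all of them if there are fewer. Process the remaining unlisted clusters one at a time. If the current one has size $a$, then the kept clusters hold at least $\ell a$ nodes. So the listed clusters hold at most $|u|-\ell a$ nodes, and one of them has spare capacity at least $a$. Merge the current cluster into it, keeping the listed label. Both invariants are preserved, and at most $2\ell$ clusters remain. ∎

*Proof of Theorem 10.* Put $q=m^{1/T}$. The *rank* of a cell $u$ is the least integer $i\ge1$ with $|\mathrm{Top}(u)|\le q^i$. Then $i\le T$ and $q^i\le q\,|\mathrm{Top}(u)|$. A cell of rank $T$ receives the full list $F$, of size $q^T$.

For each rank $i<T$, we choose lists with the following property.

> (∗) In every cell $v$ of rank $i$, at most $\frac{1-\sigma}{T-1}|v|$ nodes have their value omitted by some rank-$i$ cell at or below $v$ that contains them.

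This suffices for Lemma 12. Indeed, for any cell $u$, the maximal rank-$i$ cells at or below $u$ are disjoint. Summing (∗) over them, and over the $T-1$ ranks, shows that at most $(1-\sigma)|u|$ nodes fail to survive to $u$.

*Case 1: ρ is an integer.* Then $\frac{1-\sigma}{T-1}=\delta$. For a cell $w$ of rank $i$, let $F_w$ be the union of $\mathrm{Top}(v)$ over the rank-$i$ cells $v$ at or above $w$. Its size is at most $Sq^i$. A value in $\mathrm{Top}(v)$ is never omitted by a rank-$i$ cell at or below $v$, so (∗) holds.

*Case 2: ρ is not an integer.* Then $\frac{1-\sigma}{T-1}=\delta+\varepsilon$ for a constant $\varepsilon\in(0,1)$. For a cell $w$ of rank $i$, let $F_w$ contain the values held by at least $\varepsilon|w|/q^i$ of its nodes. Its size is at most $q^i/\varepsilon$.

Fix a cell $v$ of rank $i$ and a value $f\in\mathrm{Top}(v)$. The maximal rank-$i$ cells at or below $v$ that omit $f$ are disjoint. Together they therefore contain at most $\varepsilon|v|/q^i$ nodes with value $f$. Summing over the at most $q^i$ values in $\mathrm{Top}(v)$ gives at most $\varepsilon|v|$ nodes. At most $\delta|v|$ nodes have other values, so (∗) holds.

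Lemmas 11 and 12 now give $|\mathcal H_t|\le2qSk_t$ in Case 1 and $|\mathcal H_t|\le2qk_t/\varepsilon$ in Case 2. All clusters of $\mathcal H_t$ have diameter at most $9mr_t$. By Lemma 6, we may take $\alpha=360m$, with $c=4qS$ or $c=4q/\varepsilon$ respectively. ∎

## 5 Related Work

**Interpretable and constrained clustering.** The score studied here is due to Saisubramanian et al. [9], whose results concern one value of $k$ at a time. Dasgupta et al. [5] study a different notion, in which a threshold tree must describe the clusters. Ahmadian et al. [1] bound the share of each color in a cluster from above. Their constraint is preserved when clusters merge, whereas β-interpretability is not. We know of no earlier bounds for hierarchical β-interpretable clustering beyond the baselines in Section 2.1.

**The price of hierarchy.** Constant-factor hierarchies are known for unconstrained k-center [3, 4] and k-median [8], and Lin et al. [7] give a general nesting framework. The closest lower bounds are those of Arutyunova and Röglin [2]. They show that the best possible factor is exactly 4 for k-center with centers inside their clusters, and $3+2\sqrt2$ for radius and diameter. Theorem 4 shows that, for fixed $\beta<1$ and large $m$, no finite factor preserves β-interpretability.

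Several of our tools are borrowed. Geometric scales, and merging each cell into a reference cluster that it meets, come from this line of work [3, 4, 7]. The vertex-counting argument in `assign` is that of Lenstra, Shmoys and Tardos [6]. Case 2 of Theorem 10 uses the standard stopping-time proof of the weak-type maximal inequality.

## 6 Conclusion

For every fixed $\beta<1$, nesting β-interpretable clusterings has a worst-case cost polynomial in the number of feature values, paid either in score or in extra clusters. With a large constant approximation factor and $c\ge7$, the exponent is $1/2$, up to polylogarithmic factors in $n$. With $\alpha\ge360m$ and a fixed target score $\sigma\le\beta$, it is $1/(\lfloor(1-\sigma)/(1-\beta)\rfloor+1)$, up to a logarithmic factor at the breakpoints.

Three questions remain open. Theorem 3 applies to $c=1$, but our matching construction needs $c\ge7$. We do not know whether the logarithmic factors are necessary. Finally, obtaining an exponent below $1/2$ requires $\alpha=\Omega(\log m)$ by Theorem 3, while our construction uses $\alpha=O(m)$.

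## 7 Appendix

### 7.1 Proof of Lemma 6

Let $\kappa(r)$ be the least number of clusters in a β-interpretable clustering with all diameters at most $r$. This function is nonincreasing and changes only at pairwise distances.

Put $r_1=0$ and $k_1=\kappa(0)=n$. Given level $t$, let $r^*$ be the least $r$ with $\kappa(r)\le k_t/2$, and stop if there is none. Put $r_{t+1}=20r^*$ and $k_{t+1}=\kappa(r_{t+1})$. Let $\mathcal R_t$ attain $\kappa(r_t)$. Since $r^*>r_t$, property 1 holds, and it implies the bound on $S$.

For feasible $k$ we have $\kappa(2\,OPT_k)\le k$. So the process cannot stop while $k_t\ge2k$. Let $t$ be the first level with $k_t<2k$. If $t=1$, then $r_t=0$. Otherwise $k_{t-1}/2\ge k$, so the value $r^*$ that defines $r_t$ is at most $2\,OPT_k$. ∎

### 7.2 Proof of Lemma 8

Put $J=\sqrt{m/S}$, and let $\Delta_t$ denote the largest diameter in $\mathcal U_t$.

**Cells.** Assign each cell of $\mathcal U_{t-1}$ to a cluster of $\mathcal R_t$ that it meets, and merge the cells assigned to the same cluster. This gives at most $k_t$ *provisional cells*, each of diameter at most $p=r_t+2\Delta_{t-1}$.

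A provisional cell is *crowded* if it meets more than $J$ clusters of $\mathcal R_t$. A cluster of $\mathcal R_t$ is *rich* if it meets a crowded cell, and *poor* otherwise.

Choose a maximal family $\mathcal K$ of crowded cells, no two of which meet a common cluster of $\mathcal R_t$. Then $|\mathcal K|\le k_t/J$. By maximality, every crowded cell is within distance $r_t$ of a member of $\mathcal K$. Hence every node of a rich cluster is within $p+2r_t$ of a member.

Assign each provisional cell within distance $p+3r_t$ of some member of $\mathcal K$ to one such member, assigning members to themselves. Merge the cells assigned to each member into a *big cell*. The big cells and the remaining provisional cells form $\mathcal U_t$. Every node within $r_t$ of a rich cluster lies in a big cell. Moreover,
$$\Delta_t\le p+2(2p+3r_t)=11r_t+10\Delta_{t-1}\le22r_t$$
by induction. This proves property 1.

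**Hosts.** Map each reference cluster into its core, with at most $\lceil1/\beta\rceil$ preimages per core node. Given $x$ and $t$, let $\tau\le t$ be the last level at which $x$ lies in a poor cluster. Let $h_t(x)$ be the image of $x$ under the map of that cluster. If there is no such level, put $\tau=0$ and $h_t(x)=x$.

With $r_0=0$, we have $d(x,h_t(x))\le r_\tau\le r_t$. Each node lies in one reference cluster per level, so it has at most $1+S\lceil1/\beta\rceil\le3S/\beta$ preimages. This proves property 2.

**Classes.** Fix $1\le s\le t$. The big cells of $\mathcal U_s$ contain at most $mk_s/J$ classes.

Let $u\in\mathcal U_s$ be any other cell, and suppose that $h_t(x)\in u$. Define τ for $x$ as above. If $\tau<s$, then $x$ lies in a rich cluster of level $s$ and $d(x,h_t(x))\le r_s$. This would make $u$ big. So $\tau\ge s$, and $h_t(x)$ has the core value of a poor cluster of level τ that meets $u$.

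For each $\tau\ge s$, the cell $u$ lies inside one provisional cell of level τ. If that provisional cell meets a poor cluster, then it is not crowded, so it meets at most $J$ clusters of $\mathcal R_\tau$. Thus $h_t(V)\cap u$ has at most $SJ$ values.

In total, $h_t(V)$ meets at most $(m/J+SJ)k_s=2\sqrt{mS}\,k_s$ of the $s$-classes. ∎

### 7.3 Proof of Lemma 11

Let $G_t$ be the graph joining nodes at distance at most $r_t$. Each component of $G_t$ is a union of clusters of $\mathcal R_t$. We maintain that each cell of $\mathcal U_t$ lies in one component of $G_t$. By induction, each component of $G_t$ is then also a union of cells of $\mathcal U_{t-1}$.

If a component contains at most $m$ reference clusters, make it one cell $u$. Its diameter is at most $(2m-1)r_t$. Let $\mathrm{Top}(u)$ be the set of core values of these clusters. These values cover at least a β fraction of $u$.

Otherwise, choose a maximal set $Y$ of nodes in the component with pairwise distances greater than $4mr_t$. Assign each cell of $\mathcal U_{t-1}$ in the component to a node of $Y$ within distance $4mr_t$ of it. Merge the cells assigned to the same node. The new cells have diameter at most $8mr_t+18mr_{t-1}\le9mr_t$. Give each of them $\mathrm{Top}(u)=F$.

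For $y\in Y$, start with the reference cluster containing $y$ and repeatedly add an adjacent reference cluster. This produces $m$ reference clusters lying entirely within distance $(2m-1)r_t$ of $y$. These families are disjoint for distinct nodes of $Y$, so the component contains at least $m|Y|$ reference clusters.

In both cases, the sum of $|\mathrm{Top}(u)|$ over the cells of a component is at most its number of reference clusters. Summing over components gives property 2. ∎
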